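# Sharp Polynomial-Time Estimation Rates for Gibbs Sampling in Dirichlet Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Dirichlet process mixtures are fitted by Gibbs sampling. Their statistical theory, however, concerns the exact posterior, which the sampler may not reach in polynomial time. We determine what the unmodified sampler does achieve in polynomial time. For arbitrary components, data, concentration parameter and initial partition, its output satisfies an oracle inequality with remainder of order $\sqrt{\log n/n}$. This gives the minimax rate of convex aggregation, and it covers topic inference with small Dirichlet parameters. The rate is tight. In a well-specified model where the exact posterior has squared Hellinger risk $O(\log^2 n/n)$, the sampler has risk $\Theta(\sqrt{\log n/n})$ at every sufficiently large polynomial time. A second inequality gives faster rates when the concentration parameter is large. For Gaussian kernels it yields the minimax rate, up to logarithms, for every Hölder smoothness and dimension after $n^8$ sweeps.

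## 1 Introduction

Mixtures with a Dirichlet prior on the mixing measure are a basic tool in density estimation, clustering and topic modeling [1, 2, 3]. They are usually fitted by a Gibbs sampler that reassigns one observation at a time [2, 4].

The exact posterior is well understood. It contracts at a nearly parametric rate around Gaussian mixtures, and at nearly the minimax rate around smooth densities [5, 6]. These theorems apply to the sampler once it has mixed. But mixture posteriors are multimodal, and slow mixing has been both observed [7] and proved [8, 9]. The theory therefore leaves open the question that matters to a user:

> *How accurate is the density that the Gibbs sampler returns after polynomially many steps?*

We answer it without bounding the mixing time. The sampler quickly equilibrates along certain line segments in the space of mixing measures, even when it is far from global equilibrium. Consequently, a line search along such a segment cannot increase the likelihood of its output by more than a polynomial factor. Since the log-likelihood is concave in the mixing measure, this local property has global consequences.

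### 1.1 Main Contributions

1. We prove a line-search principle (Lemma 2) for the Pólya urn, collapsed and two-block samplers. It holds for every data set and allows a start from any partition.
2. For any concentration parameter, we obtain a polynomial-time oracle inequality with remainder of order $\sqrt{\log n/n}$ (Theorem 1). It needs no separation, identifiability or smoothness of the components.
3. Given a partition of the parameter space in which each cell has Dirichlet parameter at least one, we obtain a remainder of order $\alpha\log n/n$, where $\alpha$ is the concentration parameter (Theorem 2).
4. We deduce minimax rates in polynomial time for finite dictionaries (Corollary 1) and, up to logarithms, for Hölder densities (Theorem 3). In the Hölder case, the exponent of the running time depends on neither dimension nor smoothness.
5. We show that the rate in Theorem 1 is tight up to a constant, even in a model where the exact posterior is nearly parametric (Theorem 4).

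## 2 Related Work

Petrone, Roberts and Rosenthal [10] prove uniform ergodicity of Gibbs samplers for Dirichlet process mixtures, but their bound does not give polynomial time. Ascolani, Manildo and Zanella [11] compare marginal and conditional samplers, and derive scaling limits when the target is the prior. Franzolini and Gaffi [12] bound the cost of one iteration of slice samplers. For finite Gaussian mixtures, polynomial-time sampling is known for specially designed algorithms [13, 14], while the Gibbs sampler can be exponentially slow [8]. For topic inference, sampling is tractable when the Dirichlet parameters exceed one and NP-hard when they are extremely small [15], and provable estimators use other algorithms [16]. We know of no published polynomial-time risk bound for the Dirichlet process Gibbs sampler.

Our proofs use the technique of bounding time-averaged entropy dissipation [17] and converting it into conditional statements. This conversion was developed by Cheng, Wang, Zhang and Zhu [18] and by Liu, Mohanty, Raghavendra, Rajaraman and Wu [19]. Lemma 1 is a systematic-scan relative of the sampler comparison in [11]. The passage from one-atom improvements to global optimality follows Lindsay [20] and Li and Barron [21]. The quadrature argument in Lemma 4 is that of Mhaskar, Narcowich and Ward [22]. Theorem 4 parallels the slow-rate lower bounds for local minima in sparse regression [23].

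## 3 Low-Cost Moves on Mixing Measures

Let $k(\cdot\mid\phi)$ be a jointly measurable family of densities indexed by a Polish space $\Theta$. Let $\mathcal D$ be the Dirichlet process law with concentration $\alpha>0$ and base distribution $H$. The model is

$$G\sim\mathcal D,\qquad \theta_i\mid G\overset{\text{iid}}{\sim}G,\qquad x_i\mid\theta_i\sim k(\cdot\mid\theta_i),\qquad i=1,\dots,n,$$

with $n\ge2$. We assume that each $k(x_i\mid\cdot)$ is bounded and has positive $H$-integral. Write

$$f_G=\int k(\cdot\mid\phi)\,G(d\phi),\qquad L(G)=\prod_i f_G(x_i),\qquad m_G(d\theta)=\prod_i k(x_i\mid\theta_i)\,G(d\theta_i).$$

The measure $m_G$ has mass $L(G)$. The joint posterior is $\Pi(dG,d\theta)=Z^{-1}\mathcal D(dG)\,m_G(d\theta)$, and $\pi$ denotes its $\theta$-marginal. We put $\overline\alpha=\max(\alpha,1)$, $\underline\alpha=\min(\alpha,1)$ and $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$.

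**Definition 1 (Move).** A move consists of a length $\tau\in(0,1/2]$, an auxiliary random variable $\omega$, and a measurable choice of probability measure $Q(G,\omega)$. Its path is

$$G_t=(1-t)G+tQ(G,\omega).$$

The move has *cost* $\kappa\ge1$ if the law of $G_t$ is at most $\kappa\mathcal D$ when $G\sim\mathcal D$, $\omega$ and $t\sim\mathrm{Unif}[0,\tau]$ are independent.

Moves appear only in the analysis. The sampler never performs them.

## 4 Polynomial-Time Guarantees for Gibbs Sampling

Subsection 4.1 describes the sampler, Subsection 4.2 states the oracle inequalities, and Subsection 4.3 derives risk bounds. The proofs are in Appendices A and B.

### 4.1 Preliminaries

**The sampler.**

> **Algorithm 1 (Pólya urn Gibbs sampler).** Input: a state $\theta^0$ and a number of sweeps $T$.
>
> 1. In each sweep, for $i=1,\dots,n$, redraw $\theta_i$ from the law proportional to $k(x_i\mid\phi)\big(\alpha H+\sum_{j\ne i}\delta_{\theta_j}\big)(d\phi)$.
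> 2. After each sweep, optionally apply any $\pi$-invariant kernel, such as a refresh of the cluster parameters. Call the successive states $\theta^1,\theta^2,\dots$
> 3. Choose $s$ uniformly from $\{0,\dots,T-1\}$. Output $G\sim\mathrm{DP}\big(\alpha H+\sum_i\delta_{\theta_i^s}\big)$.

Our upper bounds also hold for the two-block sampler, which alternates $G\mid\theta$ and $\theta\mid G$. For nonatomic $H$, they also hold for the collapsed sampler on partitions [4, Algorithm 3], with cluster parameters drawn from their conditional posterior for the output.

In practice one reports the averaged predictive density

$$\hat f_T=\frac1T\sum_{s<T}\frac{\alpha f_H+\sum_i k(\cdot\mid\theta_i^s)}{\alpha+n}.$$

This is the conditional mean of $f_G$ given the trajectory. By convexity, every upper bound below on $\mathbb E h^2(f_G,f_0)$ also holds for $\hat f_T$.

**Initialization.** Let $\nu_s$ be the law of $\theta^s$, and let $\mathrm{KL}_0=\mathrm{KL}(\nu_0\|\pi)$. A *partition start* takes an arbitrary partition of the data and gives each block an independent parameter from $H$. For such a start,

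$$\mathrm{KL}_0\le n\log\frac{\alpha+n}{\underline\alpha}+\sum_i\int\log\frac{\sup_{\phi'}k(x_i\mid\phi')}{k(x_i\mid\phi)}\,H(d\phi).\tag{1}$$

The same bound holds for the collapsed sampler started from any partition.

**Conditional equilibrium.** For $\nu\ll\pi$, define

$$u(\theta)=\sqrt{d\nu/d\pi},\qquad v(G)=\mathbb E_\Pi[u^2\mid G]^{1/2},\qquad \eta(\nu)=\mathbb E_\Pi(u-v)^2.$$

The quantity $\eta$ measures the error in the conditional law of $\theta$ given $G$. It can be small while the law of $G$ is far from the posterior.

**Lemma 1.** $\ \frac1T\sum_{s<T}\eta(\nu_s)\le 2n\,\mathrm{KL}_0/T$.

### 4.2 Oracle inequalities

The following lemma is our main tool.

**Lemma 2 (Line-search principle).** Consider a move of length $\tau$ and cost $\kappa$. Let $G$ be the output of the sampler, and let $\omega$ be independent of it. For every $M\ge2$,

$$\mathbb P\Big(\max_{0\le t\le\tau/2}L(G_t)>M\,L(G)\Big)\le\frac{8n\kappa}{M}+\frac{156\,n^3\kappa\,\mathrm{KL}_0}{T}.$$

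#### 4.2.1 Any concentration parameter

Our first move adds one atom drawn from $H$. We compare the output with mixing measures that $H$ covers adequately.

**Definition 2.** A probability measure $G^*$ with mixture density $f_*=f_{G^*}$ is *$R$-admissible* if, for every $i$, we have $f_*(x_i)>0$ and

$$k(x_i\mid\phi)\,G^*(d\phi)\le R\,f_*(x_i)\,H(d\phi).$$

Its *variation* is

$$V(G^*)=\int\Big(\frac1n\sum_i\frac{k(x_i\mid\phi)^2}{f_*(x_i)^2}\Big)^{1/2}G^*(d\phi).$$

If $\Theta$ is finite and $H(\{j\})\ge1/R$ for all $j$, then every $G^*$ with positive likelihood is $R$-admissible.

**Theorem 1.** Fix the data, $R\ge1$ and $\delta\in(0,1)$. Put $M=64n^2R/(\underline\alpha\delta)$ and $A=\log M$, and let $T\ge20n^2M\,\mathrm{KL}_0$. With probability at least $1-\delta$, for all $R$-admissible $G^*$ and all $\Lambda\ge1$,

$$\frac1n\sum_i\Big(\min\Big\{\frac{f_*(x_i)}{f_G(x_i)},\Lambda\Big\}-1\Big)\le5\Lambda V(G^*)\sqrt{\frac An}+\frac{4\overline\alpha A}{n}.$$

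Without the truncation, the left side is the derivative of $\frac1n\log L$ at $G$ in the direction of $G^*$. Its nonpositivity for all $G^*$ characterizes the nonparametric maximum likelihood estimator [20]. For example, if the components are within a factor $B$ of one another, taking $\Lambda=B$ gives

$$\frac1n\log\frac{L(G^*)}{L(G)}\le5B^2\sqrt{\frac An}+\frac{4\overline\alpha A}n.$$

#### 4.2.2 Large concentration parameter

Our second move changes the masses of many cells at once.

**Theorem 2.** Fix the data and $\delta\in(0,1)$. Let $B_1,\dots,B_J$ partition $\Theta$, with $\alpha H(B_j)\ge1$ for every $j$. If $T\ge624\,n^3\,\mathrm{KL}_0/\delta$, then with probability at least $1-\delta$,

$$\log L(G)\ge\max_w\ \log L\Big(\sum_jw_j\,G(\cdot\mid B_j)\Big)-4\alpha\log\frac{32n}\delta,$$

where $w$ ranges over probability vectors.

### 4.3 Applications

From now on the data are i.i.d. from a density $f_0$. Expectations cover both the data and the sampler.

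#### 4.3.1 Case study: finite dictionaries and topic inference

**Model.** Let $\Theta=\{1,\dots,m\}$, with component densities $p_1,\dots,p_m$ and $H(\{j\})\ge1/R$. When the $p_j$ are topics and the $x_i$ are the words of a document, Algorithm 1 is the usual Gibbs sampler for that document in latent Dirichlet allocation with known topics. The Dirichlet parameters $\alpha H(\{j\})$ may be far below one.

**Corollary 1.** Suppose that $f_0$ is a mixture of the $p_j$, and that $p_j\le Bf_0$ for all $j$. Take $T$ and $A$ as in Theorem 1 with $\delta=1/n$. Then, for an absolute constant $C$,

$$\mathbb E h^2(f_G,f_0)\le C\Big(B\sqrt{\frac An}+\frac{\overline\alpha A}n\Big).$$

For fixed $\alpha$ and $B$, uniform $H$, and $n\le m\le n^{O(1)}$, this is $O(\sqrt{\log m/n})$, the minimax rate of convex aggregation [24].

#### 4.3.2 Case study: Gaussian kernels

**Target densities.** Let $\gamma_\sigma$ be the density of $N(0,\sigma^2I_d)$. Fix $\beta>0$ and $B\ge2$. We consider densities

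$$f_0=g\cdot(\gamma_1*G_0),\qquad 1/B\le g\le B,\qquad\|g\|_{C^\beta(\mathbb R^d)}\le B,$$

where $G_0$ is any probability measure on the ball of radius $B$. This class contains the local perturbations used in the standard minimax lower bound $n^{-2\beta/(2\beta+d)}$ [25].

**Bandwidth.** Let $\sigma_n$ be the smallest power of $1/2$ that is at least $((\log n)^{d+1}/n)^{1/(2\beta+d)}$. Put

$$\varepsilon_n^2=\Big(\frac{(\log n)^{d+1}}n\Big)^{2\beta/(2\beta+d)}.$$

**Theorem 3.** The following hold from every partition start, for all large $n$. Constants depend only on $d,\beta,B$ and, in (b) and (c), on $\alpha$.

**(a)** Use the kernel $\gamma_\sigma(x-\mu)$ with $H=N(0,(\log n)I_d)$ and $\alpha=C_0(\log n/\sigma)^d$, for a suitable constant $C_0$. Let $T\ge n^8$.

- For $\sigma=\sigma_n$ and every $\beta>0$, we have $\mathbb E h^2(f_G,f_0)\le C\varepsilon_n^2$.
- If $g\equiv1$ and $\sigma=1/2$, we have $\mathbb E h^2(f_G,f_0)\le C(\log n)^{d+1}/n$.

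**(b)** Let $\beta<d/2$ and fix any $\alpha>0$. Use the location–scale kernel with $H=N(0,2I_d)\otimes\mathrm{Unif}\{\frac12,\frac14,\dots,\sigma_n\}$. If $T\ge n^{16}$, then $\mathbb E h^2(f_G,f_0)\le C\varepsilon_n^2$.

**(c)** Let $g\equiv1$ and fix any $\alpha>0$. Use the kernel $\gamma_1(x-\mu)$ with $H=N(0,I_d)$. If $T\ge n^{16+d}$, then $\mathbb E h^2(f_G,f_0)\le C\sqrt{\log n/n}$.

The second rate in (a) matches the bound in [26] for the exact nonparametric maximum likelihood estimator. Part (c) concerns the textbook model and involves no tuning.

## 5 A Matching Lower Bound

One might hope that the sampler does better than Corollary 1 whenever the exact posterior does. The next theorem, proved in Appendix C, shows that this is false.

**Theorem 4.** There are absolute constants $b$ and $C$ with the following property. For all large $n$ and every even $K\in[2,n^{1/3}]$, there is a well-specified model with $\alpha=1$ and $K+1$ component densities, all taking values in $[\frac12,\frac32]$, together with a one-cluster start, such that:

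**(i)** A draw $G$ from the exact posterior satisfies $\mathbb E h^2(f_G,f_0)\le CK\log n/n$.

**(ii)** If $T\ge n^{b+7}$, then $\mathbb E h^2(\hat f_T,f_0)\le C\sqrt{\log n/n}$.

**(iii)** With probability at least $1-2/n$, Algorithm 1 without the optional step satisfies

$$h^2(\hat f_T,f_0)\ge\tfrac19\sqrt{\log n/n}\qquad\text{for all }T\le n^K.$$

Taking $K\asymp\log n$ gives the separation stated in the abstract. Taking $K\asymp n^{1/3}$ shows that Theorem 1 applies to chains whose mixing time is stretched exponential.

## 6 Conclusions

The Gibbs sampler for Dirichlet mixtures is a polynomial-time density estimator even when it does not mix. For general components and fixed concentration, its worst-case rate is exactly $\sqrt{\log n/n}$. For Gaussian kernels, a growing concentration parameter gives nearly minimax rates at every smoothness.

Several questions remain. Our bandwidth depends on $\beta$, so Theorem 3 is not adaptive. We do not know whether Gaussian kernels with fixed $\alpha$ attain the minimax rate in polynomial time for all $\beta>d/2$. We have not optimized the running times. Finally, our results concern estimation and do not validate credible sets computed from an unmixed chain.

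## Appendix A. Proofs of Results in Subsections 4.1 and 4.2

### A.1 Proof of (1)

Under the Chinese restaurant process, every partition has probability at least $p=(\underline\alpha/(\alpha+n))^n$. The prior law of $\theta$ therefore dominates $p\nu_0$, and

$$\frac{d\nu_0}{d\pi}\le\frac{Z}{p\prod_ik(x_i\mid\theta_i)}.$$

Use $Z\le\prod_i\sup_\phi k(x_i\mid\phi)$, take logarithms and integrate against $\nu_0$. For the collapsed sampler, $\mathrm{KL}_0$ is the divergence between the two laws of the partition. By data processing, it is no larger. ∎

### A.2 Proof of Lemma 1

Fix a sweep that starts from $\nu$, and let $\Delta$ be the decrease of $\mathrm{KL}(\cdot\|\pi)$ over it. The optional step cannot increase this divergence. Since the decreases sum to at most $\mathrm{KL}_0$, it suffices to show $\eta(\nu)\le2n\Delta$.

Let $u_0=u$, and let $u_i^2$ be the density after update $i$. Then $u_i^2=\mathbb E_\pi[u_{i-1}^2\mid\mathcal F_i]$ with $\mathcal F_i=\sigma(\theta_{-i})$. For the collapsed sampler the same holds with $\mathcal F_i\subseteq\sigma(\theta_{-i})$ generated by the partition of the other indices. Update $i$ decreases the divergence by

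$$\mathbb E_\pi\big[u_{i-1}^2\log(u_{i-1}^2/u_i^2)\big]\ge\|u_{i-1}-u_i\|^2,$$

where the norm is that of $L^2(\Pi)$. Hence $\sum_i\|u_{i-1}-u_i\|^2\le\Delta$.

Under $\Pi$, the $\theta_i$ are independent given $G$. So the projections $E_i=\mathbb E_\Pi[\,\cdot\mid G,\theta_{-i}]$ commute, and their product is $\mathbb E_\Pi[\,\cdot\mid G]$. The operators $P_i=E_1\cdots E_{i-1}(I-E_i)$ are mutually orthogonal projections with sum $I-\mathbb E_\Pi[\,\cdot\mid G]$. Since $u_i$ does not depend on $\theta_i$, we have $P_iu_i=0$. Therefore

$$u-\mathbb E_\Pi[u\mid G]=\sum_iP_i(u_0-u_i)=\sum_j\Big(\sum_{i\ge j}P_i\Big)(u_{j-1}-u_j),$$

which has norm at most $\sqrt{n\Delta}$.

Finally, with $a=\mathbb E_\Pi[u\mid G]\in[0,v]$,

$$\mathbb E_\Pi[(u-v)^2\mid G]=2v(v-a)\le2(v^2-a^2)=2\,\mathrm{Var}_\Pi(u\mid G).$$

This gives $\eta\le2n\Delta$. For the two-block sampler, data processing directly gives $\Delta\ge\mathbb E_\Pi[u^2\log(u^2/v^2)]\ge\eta$. ∎

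### A.3 Proof of Lemma 2

Fix the output time $s$, and define $u,v,\eta$ from $\nu_s$. The output then has law $Z^{-1}Lv^2\,d\mathcal D$. Put $e(G)=\int(u-v(G))^2\,dm_G$, so that

$$\int Lv^2\,d\mathcal D=Z,\qquad\int e\,d\mathcal D=Z\eta.$$

**Overlap along the path.** Suppose $t\le t'\le\tau$ and $t'-t\le1/(4n)$. Then, as measures,

$$G_{t'}\ge\frac{1-t'}{1-t}\,G_t\ge\Big(1-\frac1{2n}\Big)G_t,\qquad\text{so}\qquad m_{G_{t'}}\ge\tfrac12m_{G_t}.\tag{2}$$

**A random grid.** Let $G\sim\mathcal D$, $\omega$ and $U\sim\mathrm{Unif}[0,1]$ be independent. Put $t_0=0$ and $t_j=(j-1+U)\tau/(2n)$ for $1\le j\le2n$. By the definition of cost, every measurable $F\ge0$ satisfies

$$\mathbb E\sum_{j=1}^{2n}F(G_{t_j})\le2n\kappa\int F\,d\mathcal D.\tag{3}$$

Let $L_j,v_j,e_j$ be the values at $G_{t_j}$. They are almost surely finite. The triangle inequality in $L^2(m_{G_{t_j}})$ and (2) give

$$\sqrt{L_j}\,|v_j-v_{j+1}|\le\sqrt{e_j}+\sqrt{2e_{j+1}}.$$

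**Chaining.** Let $\mathcal E$ be the event in the lemma. On $\mathcal E$, some $t\le\tau/2$ has $L(G_t)>ML_0$. By (2), the next grid point $t_l$ has $L_l\ge ML_0/2\ge L_0$. Since $t\mapsto\log L(G_t)$ is concave, $L_j\ge L_0$ for all $j\le l$. Hence

$$\begin{aligned}\sqrt{L_0}\,v_0&\le\sqrt{L_0}\,v_l+\sum_{j<l}\sqrt{L_j}\,|v_j-v_{j+1}|\\&\le\sqrt{2L_l/M}\;v_l+\sqrt{e_0}+(1+\sqrt2)\sum_{j=1}^{2n}\sqrt{e_j}.\end{aligned}$$

By Cauchy–Schwarz,

$$L_0v_0^2\,\mathbf 1_{\mathcal E}\le\frac4M\sum_{j=1}^{2n}L_jv_j^2+2(1+12n)\sum_{j=0}^{2n}e_j.$$

Take expectations and divide by $Z$. The left side becomes the probability of $\mathcal E$ under the output law. By (3), the right side becomes at most

$$\frac{8n\kappa}M+2(1+12n)(1+2n\kappa)\eta\le\frac{8n\kappa}M+78n^2\kappa\eta.$$

Average over $s$ and apply Lemma 1. ∎

### A.4 Proof of Theorem 1

Take $\omega=\phi\sim H$, $Q=\delta_\phi$ and $\tau=1/(2\overline\alpha)$. Sethuraman's identity [27] states that $(1-t)G+t\delta_\phi\sim\mathcal D$ when $G\sim\mathcal D$, $\phi\sim H$ and $t\sim\mathrm{Beta}(1,\alpha)$ are independent. On $[0,\tau]$, the beta density $\alpha(1-t)^{\alpha-1}$ is at least $\alpha/2$. So this move has cost $4/\underline\alpha$.

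Let $\mathcal B(G)$ be the set of $\phi$ for which some $t\le\tau/2$ has $L(G_t)>ML(G)$. Lemma 2 gives

$$\mathbb E\,H(\mathcal B(G))\le\frac{32n}{\underline\alpha M}+\frac{624n^3\,\mathrm{KL}_0}{\underline\alpha T}\le\frac\delta{nR}.$$

By Markov's inequality, $H(\mathcal B(G))\le1/(nR)$ with probability at least $1-\delta$. Work on this event, and fix $G^*$ and $\Lambda$. Define

$$r_i=\min\Big\{\frac{f_*(x_i)}{f_G(x_i)},\Lambda\Big\},\qquad Y_i(\phi)=\frac{k(x_i\mid\phi)}{f_*(x_i)},$$

$$y(\phi)=\Big(\frac1n\sum_iY_i(\phi)^2\Big)^{1/2},\qquad S(\phi)=\frac1n\sum_i\big(r_iY_i(\phi)-1\big).$$

Since $\int Y_i\,dG^*=1$, the quantity to be bounded is $\int S\,dG^*$. Also $V(G^*)=\int y\,dG^*\ge1$.

Let $\phi\notin\mathcal B(G)$ and $t\le1/(4\overline\alpha)$. We have $r_iY_i\le k(x_i\mid\phi)/f_G(x_i)$, and $\log(1+z)\ge z-z^2$ for $z\ge-1/2$. Therefore

$$A\ge\sum_i\log\big(1+t(r_iY_i-1)\big)\ge ntS-nt^2(1+\Lambda y)^2.$$

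Choosing $t=\min\{1/(4\overline\alpha),\ \sqrt{A/n}/(1+\Lambda y)\}$ gives

$$S(\phi)\le2\big(1+\Lambda y(\phi)\big)\sqrt{A/n}+4\overline\alpha A/n.$$

On the remaining set, admissibility gives $\int_{\mathcal B(G)}S\,dG^*\le\Lambda R\,H(\mathcal B(G))\le\Lambda/n$. Adding the two contributions proves the theorem. ∎

### A.5 Proof of Theorem 2

Put $a_j=\alpha H(B_j)\ge1$. Under $\mathcal D$, the vector $w=(G(B_j))_j$ is independent of the conditional measures $G(\cdot\mid B_j)$. It has density $p(w)\propto\prod_jw_j^{a_j-1}$.

Let $w^*$ attain the maximum in the theorem, chosen measurably as a function of the conditional measures alone. Take $Q=\sum_jw_j^*\,G(\cdot\mid B_j)$ and $\tau=1/(2\alpha)$.

This move leaves the conditional measures unchanged and sends $w$ to $w'=(1-t)w+tw^*$. Note that $w\le w'/(1-t)$ coordinatewise. Given $t$ and the conditional measures, the density of $w'$ is therefore at most

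$$(1-t)^{-(J-1)}(1-t)^{-(\alpha-J)}\,p(w')\le2p(w').$$

So the cost is $2$. Lemma 2 with $M=32n/\delta$ shows that $L(G_{1/(4\alpha)})\le ML(G)$ with probability at least $1-\delta$. By concavity,

$$\log L(G_{1/(4\alpha)})-\log L(G)\ge\frac{\log L(Q)-\log L(G)}{4\alpha}.$$

The theorem follows. ∎

## Appendix B. Proofs of Applications

### B.1 Proof of Corollary 1

The function $\psi(y)=\min\{1/y,4\}-1$ is $16$-Lipschitz on $[0,\infty)$. Checking $y\ge1/4$ and $y<1/4$ separately shows that $\psi(y)+y-1\ge(\sqrt y-1)^2$. Hence

$$h^2(f_G,f_0)\le\int\psi(f_G/f_0)\,f_0.$$

Apply Theorem 1 to the true mixing measure, which has variation at most $B$, with $\Lambda=4$. With probability at least $1-1/n$, the empirical mean of $\psi(f_G/f_0)$ is at most $20B\sqrt{A/n}+4\overline\alpha A/n$. It is always at most $3$.

The ratio $f_G/f_0$ lies in the convex hull of $m$ functions bounded by $B$. By symmetrization, contraction and Massart's finite-class lemma, the expected supremum over $G$ of the population mean minus the empirical mean is at most $32B\sqrt{2\log m/n}$. Finally, $\log m\le\log R\le A$. ∎

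### B.2 From likelihood to Hellinger distance

The following lemma is standard [28].

**Lemma 3.** Let $\mathcal C$ be a class of densities and $\mathcal X_0$ a measurable set. Suppose there are $N$ nonnegative functions such that each $f\in\mathcal C$ has one of them, $U$, with $U\ge f$ on $\mathcal X_0$ and $\int_{\mathcal X_0}(U-f)\le n^{-2}$. Outside an event of probability at most $1/n$, if all $x_i$ lie in $\mathcal X_0$, then

$$nh^2(f,f_0)\le\sum_i\log\frac{f_0(x_i)}{f(x_i)}+2\log(nN)+2\qquad\text{for all }f\in\mathcal C.$$

*Proof.* Set each $U$ to zero outside $\mathcal X_0$. By Markov's inequality and a union bound, with probability at least $1-1/n$ every $U$ satisfies

$$\prod_i\sqrt{U(x_i)/f_0(x_i)}\le nN\Big(\int\sqrt{Uf_0}\Big)^n.$$

If $U$ is matched to $f$, then $\int\sqrt{Uf_0}\le1-h^2(f,f_0)/2+1/n$. Take logarithms. ∎

**Gaussian mixtures.** Put $\rho_n=3\sqrt{\log n}$, and let $\mathcal X_0$ be the ball of radius $\rho_n$. For $n^{-1/d}\le\sigma\le1/2$, let $\mathcal C_\sigma$ consist of all mixtures of the densities $\gamma_s(\cdot-\mu)$ with $s\ge\sigma$. We claim that Lemma 3 applies with

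$$\log N\le C\sigma^{-d}(\log n)^{d+1}.\tag{4}$$

Let $m=\lceil\log n\rceil$. By Fourier inversion, directional derivatives of order $m$ of any $f\in\mathcal C_\sigma$ are bounded by $\sigma^{-d-m}m^{m/2}$. Cover $\mathcal X_0$ by $C\sigma^{-d}$ cubes of diameter $e^{-6}\sigma\sqrt m$. On each cube, a Taylor polynomial of degree less than $m$ approximates $f$ to within $\sigma^{-d}e^{-5m}\le n^{-4}$.

These piecewise polynomials are bounded by $2n$ and lie in a space of dimension $D\le C\sigma^{-d}m^d$. They therefore have an $n^{-4}$-net in supremum norm of size $(Cn^5)^D$. Adding $2n^{-4}$ to each element of the net proves (4).

### B.3 Approximation by Gaussian mixtures

**Smoothing.** Fix a real, even Schwartz function $\Psi$ whose Fourier transform equals $1$ on the unit ball and vanishes outside the ball of radius $2$. Define $\Phi$ by $\hat\Phi(\xi)=e^{|\xi|^2/2}\hat\Psi(\xi/2)$. Write $\Psi_s=s^{-d}\Psi(\cdot/s)$, and define $\Phi_s$ likewise.

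Put $g_s=\Psi_s*g$. The function $\Psi$ has integral one and all its higher moments vanish, so $\|g_s-g\|_\infty\le Cs^\beta$. Comparing Fourier transforms of the kernels gives

$$g_{s'}=\gamma_s*\Phi_s*g_{s'}\qquad\text{for }s'\ge s.\tag{5}$$

In particular, $g_s=\gamma_s*q$ with $q=\Phi_s*g_s$. Since $\Phi*\Psi$ has integral one, $\|q-g\|_\infty\le Cs^{\min(\beta,1)}$. So for small $s$, both $q$ and $g_s$ take values in $[1/(2B),2B]$. If $g\equiv1$, both equal $1$ for every $s$.

Let $F=\gamma_1*G_0$, $I=\int g_sF$ and $f_*=g_sF/I$. Then $f_0/f_*=1+O(s^\beta)$ uniformly, so

$$\mathrm{KL}(f_0\|f_*)\le\chi^2(f_0\|f_*)\le Cs^{2\beta}.\tag{6}$$

If $g\equiv1$, then $f_*=f_0$.

**Products.** Let $\sigma^2=s^2/(1+s^2)$ and $T_zy=(1-\sigma^2)y+\sigma^2z$. For a measure $\lambda$, let $\mathcal T_z\lambda$ be the image under $T_z$ of $\gamma_{\sqrt{1+s^2}}(y-z)\,\lambda(dy)$. Completing the square gives

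$$\gamma_1(\cdot-z)\,(\gamma_s*\lambda)=\gamma_\sigma*\mathcal T_z\lambda.\tag{7}$$

**Quadrature.** We have no control over the conditional measures in Theorem 2. The next lemma shows that none is needed.

**Lemma 4.** There is $c=c(d,B)>0$ such that the following holds for large $n$ and $s\le1$. Let $(C_j)$ be a grid of cubes of side $\ell\le cs/\sqrt{\log n}$ partitioning $\mathbb R^d$. Let $\lambda_j$ be any probability measure on $C_j$, and let $1/(2B)\le q\le2B$. Then there are $c_j\in[0,3B]$ such that $\lambda=\sum_jc_j\ell^d\lambda_j$ satisfies

$$\|\gamma_s*\lambda-\gamma_s*q\|_\infty\le n^{-2}.$$

*Proof.* Put $r=s/(4\sqrt{\log n})$. Let $E$ be the space of real, continuous, integrable functions whose Fourier transform vanishes outside the ball of radius $2/r$. Every $p\in E$ satisfies $p=\Psi_{r/2}*p$.

For $\ell\le r$, the rapid decay of $\nabla\Psi$ gives $\sum_j\ell^d\operatorname{osc}_{C_j}\Psi_{r/2}(\cdot-y)\le C\ell/r$ for every $y$. Hence

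$$\sum_j\ell^d\operatorname{osc}_{C_j}p\le\epsilon\|p\|_1,\qquad\epsilon=C\ell/r.$$

Choose $c$ so that $\ell\le r$ and $\epsilon\le1/(8B^2)$.

Define $Sp=(\ell^d\int p\,d\lambda_j)_j\in\ell^1$. Then $\|Sp\|_1\ge(1-\epsilon)\|p\|_1$. If $q_j$ is the average of $q$ over $C_j$, then

$$\Big|\int pq-\sum_jq_j(Sp)_j\Big|\le2B\epsilon\|p\|_1\le\frac{\|Sp\|_1}{2B}.$$

By the Hahn–Banach theorem, the expression inside the absolute value equals $\sum_jd_j(Sp)_j$ for some sequence with $|d_j|\le1/(2B)$. Take $c_j=q_j+d_j$. Then $\int p\,d\lambda=\int pq$ for all $p\in E$, and in particular for all translates of $\gamma_s*\Psi_r$.

It remains to treat $W=\gamma_s-\gamma_s*\Psi_r$. The Fourier transform of $s^dW(s\,\cdot)$ is $e^{-|\xi|^2/2}(1-\hat\Psi(r\xi/s))$, which vanishes for $|\xi|\le4\sqrt{\log n}$. Its derivatives of order at most $d+1$ therefore have $L^1$ norm $O(n^{-3})$. This gives

$$|W(y)|\le Cn^{-3}s^{-d}(1+|y|/s)^{-d-1}.$$

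Since $\lambda(C_j)\le3B\ell^d$ and $\ell\le s$, we conclude that $\|W*\lambda\|_\infty+\|W*q\|_\infty\le Cn^{-3}$. ∎

### B.4 Proof of Theorem 3

We first record facts used in all three parts.

- With probability $1-O(n^{-2})$, all observations lie in $\mathcal X_0$. We work on this event. Then (1) gives $\mathrm{KL}_0\le Cn^3\log n$.
- On $\mathcal X_0$ we have $F\ge n^{-5}$.
- We use Theorems 1 and 2 with $\delta=1/n$. Since $h^2\le2$, all exceptional events contribute $O(1/n)$ to the risk.
- For a fixed density $f_*$, the variable $Y=\sum_i\log(f_0/f_*)(x_i)$ satisfies $\mathbb EY_-\le\mathbb Ee^{-Y}\le1$. Hence

$$\mathbb EY_+\le n\,\mathrm{KL}(f_0\|f_*)+1.\tag{8}$$

**Part (a).** Put $s=\sigma/\sqrt{1-\sigma^2}$. Take a grid of side $\ell=c\sigma/(2\sqrt{\log n})$, with $c$ from Lemma 4. Partition $\Theta=\mathbb R^d$ into the grid cubes that meet the ball of radius $2\rho_n$, together with one outer cell. Each cell has $H$-mass at least $c'(\sigma/\log n)^d$. So Theorem 2 applies when $C_0$ is large and $T\ge n^8$.

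Fix the output $G$ and a point $z$ with $|z|\le B$. The preimage of the grid under $T_z$ is a grid of side at most $2\ell$. On the preimage of an inner cell $B_j$, choose $\lambda_j$ so that $\mathcal T_z\lambda_j$ is proportional to $G(\cdot\mid B_j)$. Choose the other $\lambda_j$ arbitrarily. Lemma 4 and (7) give a positive measure $Q_z$ that is proportional to $G(\cdot\mid B_j)$ on each inner cell and satisfies

$$|\gamma_\sigma*Q_z-\gamma_1(\cdot-z)\,g_s|\le n^{-2}\gamma_1(\cdot-z).$$

Round $G_0$ to a finitely supported measure $G_0'$ on the same ball. Do this so finely that $F'=\gamma_1*G_0'$ satisfies $\|F'-F\|_1\le n^{-2}$, and $F'\ge(1-n^{-2})F$ on $\mathcal X_0$. Then $Q=\int Q_z\,G_0'(dz)$ has mass at most $I+Cn^{-2}$, and

$$\gamma_\sigma*Q\ge(1-Cn^{-2})\,g_sF\qquad\text{on }\mathcal X_0.$$

Deleting the outer cell from $Q$ changes the left side on $\mathcal X_0$ by at most $2\sigma^{-d}e^{-2\rho_n^2}\le2n^{-17}$, whereas $g_sF\ge n^{-5}/(2B)$ there. After normalizing, we obtain a competitor in Theorem 2 whose mixture density is at least $(1-Cn^{-2})f_*$ on $\mathcal X_0$. Therefore

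$$\sum_i\log\frac{f_*(x_i)}{f_G(x_i)}\le1+4\alpha\log(32n^2).$$

Lemma 3, (4) and (8) now give

$$\mathbb Eh^2(f_G,f_0)\le\mathrm{KL}(f_0\|f_*)+C\sigma^{-d}(\log n)^{d+1}/n.$$

Both claims follow from (6).

**A common step for (b) and (c).** Let $G^*$ be a nonrandom mixing measure with density $f_*\in\mathcal C_\sigma$, where $\mathcal C_\sigma$ contains all mixtures in the model. Suppose it is $R$-admissible whenever the data lie in $\mathcal X_0$, with $R=n^{O(1)}$, and that $T$ is as in Theorem 1.

Put $\bar f=(f_*+f_G)/2\in\mathcal C_\sigma$. For $y>0$,

$$\log\frac{2y}{1+y}\le\frac{\min\{y,3\}-1}2.$$

So Theorem 1 with $\Lambda=3$ gives $\sum_i\log(f_*/\bar f)(x_i)\le CV(G^*)\sqrt{n\log n}$.

Apply Lemma 3 to $\bar f$, and use (4) and (8). We have the pointwise inequality $|\sqrt{f_G}-\sqrt{f_*}|\le4|\sqrt{\bar f}-\sqrt{f_*}|$, and $h^2(f_*,f_0)\le\mathrm{KL}(f_0\|f_*)$. It follows that

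$$\mathbb Eh^2(f_G,f_0)\le C\Big(\mathrm{KL}(f_0\|f_*)+\mathbb EV(G^*)\sqrt{\frac{\log n}n}+\frac{(\log n)^{d+1}}{n\sigma^d}\Big).\tag{9}$$

By Jensen's inequality,

$$\mathbb EV(G^*)\le\int\Big(\int k(\cdot\mid\phi)^2f_0/f_*^2\Big)^{1/2}G^*(d\phi).\tag{10}$$

**Part (b).** Write $\sigma_n=2^{-J}$ and $s_j=2^{-j}/\sqrt{1-4^{-j}}$. Fix a large constant $j_0$, and put

$$q_{j_0}=\Phi_{s_{j_0}}*g_{s_{j_0}},\qquad q_j=\Phi_{s_j}*(g_{s_j}-g_{s_{j-1}})\quad(j_0<j\le J).$$

By (5), $g_{s_J}=\sum_j\gamma_{s_j}*q_j$. Moreover, $q_{j_0}\ge1/(2B)$, and $\|q_j\|_\infty\le C_12^{-j\beta}$ for $j>j_0$, with $C_1$ independent of $j_0$.

Add $C_12^{-j\beta}$ to each $q_j$ with $j>j_0$, and subtract the sum of these constants from $q_{j_0}$. This preserves the representation of $g_{s_J}$. For $j_0$ large, it makes $0\le q_j\le C2^{-j\beta}$ for every $j$.

Apply (7) at each scale and integrate over $z\sim G_0$. This represents $f_*=g_{s_J}F/I$ as $f_{G^*}$. At scale $2^{-j}$, the density of $G^*$ in the location $\mu$ is at most

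$$C2^{-j\beta}\big(\gamma_{\sqrt{1-4^{-j}}}*G_0\big)(\mu)\le C2^{-j\beta}e^{-0.45|\mu|^2}.$$

Thus $dG^*/dH\le CJ$. Also $k/f_*\le Cn^6$ on $\mathcal X_0$. We may therefore take $R=n^7$, and $T\ge n^{16}$ suffices for Theorem 1.

Next, $f_0/f_*^2\le C/F\le Ce^{0.55|x|^2}$. A Gaussian integral gives

$$\int\gamma_{2^{-j}}(x-\mu)^2\,\frac{f_0(x)}{f_*(x)^2}\,dx\le C2^{jd}e^{0.7|\mu|^2}.$$

By (10) and $\beta<d/2$,

$$\mathbb EV(G^*)\le C\sum_{j\le J}2^{j(d/2-\beta)}\le C\sigma_n^{\beta-d/2}.$$

Together with (6), this shows that each term in (9) is $O(\varepsilon_n^2)$.

**Part (c).** Let $G^*$ be the convolution of $G_0$ with the uniform law on the ball of radius $n^{-1/2}$. Joint convexity of the divergence gives $\mathrm{KL}(f_0\|f_*)\le1/(2n)$.

We have $dG^*/dH\le Cn^{d/2}$, and $f_*\ge n^{-5}$ on $\mathcal X_0$. So we may take $R=n^{6+d/2}$, and $T\ge n^{16+d}$ suffices. On the support of $G^*$, we have $k^2f_0/f_*^2\le Ce^{C|x|}\gamma_1(x)$. Hence (10) gives $\mathbb EV(G^*)\le C$. Apply (9) with $\sigma=1/2$. ∎

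## Appendix C. Proof of Theorem 4

**Construction.** An observation is a pair $(\xi,y)$, where $\xi\in\{\pm1\}$ and $y\in\{\pm1\}^K$ has coordinate sum zero. Densities are taken with respect to the uniform law. Put $a=(\log n/n)^{1/4}\le1/4$ and

$$p_0=1,\qquad p_j=1+a\xi+\frac{y_j}4\quad(1\le j\le K),\qquad f_0=\frac1K\sum_{j=1}^Kp_j=1+a\xi.$$

Take $b=600$. Let $H(\{j\})=n^{-b}$ for $j\ge1$, and put the remaining mass on $0$. Start from the state $\mathbf 0$, in which every $\theta_i$ equals $0$.

**Part (i).** Since $\Gamma(x)\le1/x$ on $(0,1]$, the prior density of the weights $(w_1,\dots,w_K)$ is at least $n^{-bK}/2$. On the box $(1-1/n)/K\le w_j\le1/K$, the mixture density is at least $(1-1/n)f_0$. Hence $Z\ge n^{-CK}\prod_if_0(x_i)$.

The posterior probability of $\{L(G)\le Z/n\}$ is at most $1/n$. Rounding the weights up to multiples of $n^{-2}/(K+1)$ gives $\log N\le CK\log n$ in Lemma 3. That lemma proves (i).

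**Part (ii).** Write $(x)_r$ for the rising factorial. A state with counts $n_0,\dots,n_K$ has prior probability $\prod_j(H(\{j\}))_{n_j}/n!$. For $\mathbf 0$, this is at least $1/(2n)$. Since $Z\le(3/2)^n$, we get $\mathrm{KL}_0\le Cn$. Apply Corollary 1 with $B=2$ and $R=n^b$.

**Part (iii): likelihood of sparse mixtures.** By Hoeffding's inequality, with probability at least $1-1/n$ the empirical means of all the variables $\xi$, $y_j$, $\xi y_j$ and $y_jy_l$ are within $3a^2$ of their expectations. Fix such data.

Consider weights $w=(w_1,\dots,w_K)$ with sum $t\le1$ and with $S$ nonzero entries, where $1\le S\le K/2$. The remaining weight is on $p_0$. The mixture density is $1+\zeta$, where

$$\zeta=ta\xi+\langle w,y\rangle/4,\qquad|\zeta|\le1/2.$$

Under $f_0$, the variables $\xi$ and $y$ are independent, $\mathbb E\xi=a$, and $y$ is uniform. So the empirical mean of $\zeta$ is at most $3ta^2$. Also

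$$\mathbb E\zeta^2\ge\frac1{16}\Big(|w|^2-\frac{t^2}K\Big)\ge\frac{t^2}{32S}.$$

The empirical mean of $\zeta^2$ differs from $\mathbb E\zeta^2$ by at most $a^2t^2$, which is at most $t^2/(64S)$ for large $n$. Using $\log(1+\zeta)\le\zeta-\zeta^2/4$, we obtain

$$\log L(w)\le3nta^2-\frac{nt^2}{256S}\le576\,S\log n.\tag{11}$$

If $t\ge1/4$, the middle expression is at most $-\sqrt n$ for large $n$, because $S\le n^{1/3}$.

**Part (iii): posterior mass of sparse states.** For a state $\theta$, let $w_j=n_j/n$ for $0\le j\le K$, and define $S$ and $t$ from $(w_1,\dots,w_K)$ as above. The prior probability of $\theta$, divided by that of $\mathbf 0$, is at most

$$2n\cdot n^{-bS}\,\frac{\prod_jn_j!}{n!}\le2n\cdot n^{-bS}(n+1)^S\prod_iw_{\theta_i}.$$

The second inequality holds because the counts $nw$ are the most likely among at most $(n+1)^S$ outcomes of the multinomial law with probabilities $w$.

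Multiply by $\prod_ip_{\theta_i}(x_i)$ and sum over the states with these counts. This gives

$$\frac{\pi(\text{counts}=nw)}{\pi(\mathbf 0)}\le2n\cdot n^{-bS}(n+1)^S\,L(w).$$

There are at most $(Kn)^S$ count vectors with a given value of $S$. Define

$$\mathcal E=\{S=K/2\}\cup\{S<K/2,\ t\ge1/4\}.$$

By (11) and $b=600$,

$$\pi(\mathcal E)/\pi(\mathbf 0)\le n^{-3K}+e^{-\sqrt n}\le2n^{-3K}.$$

**Part (iii): conclusion.** The initial law is at most $\pi/\pi(\mathbf 0)$. Each single-site update preserves $\pi$, so it preserves this bound. The probability of visiting $\mathcal E$ during the first $n^{K+1}$ updates is therefore at most $1/n$.

One update changes $S$ by at most one. So if $\mathcal E$ is not visited, then $S<K/2$ and $t<1/4$ throughout. In that case, for every $T\le n^K$, the density $\hat f_T$ puts total weight at most $1/3$ on $p_1,\dots,p_K$.

The mean of $\xi$ is then at most $a/3$ under $\hat f_T$, while it equals $a$ under $f_0$. Hence

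$$h^2(\hat f_T,f_0)\ge\frac14\|\hat f_T-f_0\|_1^2\ge\frac{a^2}9=\frac19\sqrt{\frac{\log n}n}.\qquad∎$$
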